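\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,noline,noend]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\e}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Online Budget Allocation\\ from the Total Reward Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the repeated allocation of a unit budget among $K$ tasks with known diminishing-returns success curves and unknown independent rewards. Bachoc, Cesa-Bianchi, Cesari and Colomboni showed that the regret is polylogarithmic when the learner sees what each completed task paid, but $\Omega(\sqrt T)$ in the worst case when it sees only the total. We ask which instances cause this gap, and find that they are rare. For Bernoulli rewards, one algorithm that sees only totals has regret $O\bigl(s^{-2}\log(1+s^2\sqrt T)\bigr)$, where $s$ is an explicit product of gaps between the tasks' optimal contributions. This is $O(\log T)$ on almost every instance and $O(\sqrt T)$ on all of them, and we prove a matching local lower bound. As a consequence, for identical curves and any prior with density bounded above and below, the optimal Bayesian regret is
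\[
\Theta\bigl(T^{1/4}(\log T)^{K-2}\bigr).
\]
Totals also beat $\sqrt T$ for generic reward laws of unknown shape. Independence is essential: arbitrarily small correlations bring the Bayesian regret back to $\sqrt T$.
\end{abstract}

\section{Introduction}

In a stochastic linear bandit, each action returns one noisy number whose mean is linear in an unknown vector. On a curved action set such as the sphere, the regret is of order $\sqrt T$, both in the worst case and on average over a prior \cite{RT}. The reason is that repeating the best action measures a single linear functional, and measuring the others requires costly deviations.

Bachoc, Cesa-Bianchi, Cesari and Colomboni \cite{BCCC} introduced a budget-allocation problem with this linear structure. A task that receives more budget is more likely to be completed, and a completed task pays a random reward. Under diminishing returns, they obtain regret $O((\log T)^2)$ when the learner sees which tasks were completed and what each of them paid. They also prove that a learner who sees only the total has regret $\Omega(\sqrt T)$ on some instance. Seeing only the total is a natural constraint in both of their motivating applications:
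\begin{itemize}[wide]
\item A crowdsourcing platform may report how many submissions were accepted without naming the workers who produced them.
\item A bidder in several advertising auctions may observe the number of sales without knowing which advertisement caused each one.
\end{itemize}
Their upper bound concerns a fixed instance, whereas their lower bound uses two Bernoulli instances that approach each other as $T$ grows. This suggests our question:
\begin{center}
\emph{On which instances is the total not enough, and how much does this cost on average?}
\end{center}
The answer differs from the one for standard linear bandits, because here the noise is informative. The total is a sum of independent contributions, and its law at a single allocation can usually be factored to recover them.

\subsection{Setting}

Fix $K\ge2$, and let $\Delta_K$ be the probability simplex on $[K]=\{1,\dots,K\}$. At round $t$ the learner picks $X_t\in\Delta_K$. Given the past and $X_t$, the completion indicators $B_{t,k}$ are independent Bernoulli variables with means $F_k(X_{t,k})$, where the curves $F_k\colon[0,1]\to[0,1]$ are known. The reward vector $G_t\in[0,1]^K$ is drawn independently from a fixed unknown law with mean $\mu$. The learner has \emph{bandit feedback}: it gains and observes only
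\[
Y_t=\sum_{k\in[K]}B_{t,k}G_{t,k}.
\]
With $F(x)=(F_k(x_k))_{k\in[K]}$, the regret is
\[
R_T=\sum_{t=1}^T\E\,\Gamma_\mu(X_t),\qquad
\Gamma_\mu(x)=\max_{x'\in\Delta_K}\langle\mu,F(x')\rangle-\langle\mu,F(x)\rangle .
\]

\begin{assumption}\label{a:main}
Each $F_k$ is continuous, with $F_k(0)=0$. It is twice continuously differentiable on $(0,1]$, with $F_k'>0>F_k''$ and $F_k'(0^+)=\infty$. The mean $\mu$ lies in $M=[\eta,1-\eta]^K$ for a known $\eta\in(0,1/2)$. The coordinates of $G_t$ are independent.
\end{assumption}

This assumption holds throughout, except that Lemma~\ref{l:lower} and Appendix~\ref{s:dependent} drop independence. It covers the power curves $x^{a_k}$, $a_k\in(0,1)$, of \cite[Theorem~1]{BCCC} and the hard instances of \cite[Theorem~2]{BCCC}.

Let $x^\star(\mu)$ be the optimal allocation, which is unique. Define
\[
y(\mu)=F(x^\star(\mu)),\qquad p_k(\mu)=\mu_k\,y_k(\mu),\qquad
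s(\mu)=\min_{k\in[K]}\ \prod_{l\ne k}\bigl|p_k(\mu)-p_l(\mu)\bigr| .
\]
We call $p_k$ the \emph{optimal contribution} of task $k$, and $s\in[0,1]$ the \emph{separation}. Our rate function is
\[
\Psi_T(s)=\int_0^{\sqrt T}\frac{du}{1+s^2u}=\frac{\log(1+s^2\sqrt T)}{s^2},\qquad \Psi_T(0)=\sqrt T .
\]
Unless stated otherwise, $c,C>0$ are constants that depend only on $K,F,\eta$ and may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

\subsection{Our contributions}

The first four results concern Bernoulli rewards.
\begin{itemize}[wide]
\item An algorithm that knows neither $s(\mu)$ nor $T$ has regret at most $C\Psi_T(s(\mu))$ (Theorem~\ref{t:upper}). This is $O(\log T)$ for almost every $\mu$.
\item A variant has regret $O(\log T\log\log T)$ on \emph{every} fixed instance, including those with $s(\mu)=0$ (Theorem~\ref{t:ties}). Thus instance-dependent polylogarithmic regret does not require task-level feedback.
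\item No algorithm improves on $\Psi_T(s(\mu))$ by more than a constant factor on average over a small ball around $\mu$ (Theorem~\ref{t:lower}).
\item The optimal Bayesian regret is of order $T^{1/4}(\log T)^{\ell-2}$, where $\ell\ge2$ is the largest number of optimal contributions that can tie under the prior (Theorem~\ref{t:bayes}). For identical curves and a uniform prior on $M$, $\ell=K$.
\item For reward laws of unknown shape whose supports reach $1$, a generic coprimality condition gives Bayesian regret $o(\sqrt T)$. On large nonparametric classes, the regret is generically $O(\log T\log\log T)$ (Theorem~\ref{t:general}).
\item With arbitrarily weak dependence between two Bernoulli rewards, the optimal Bayesian regret can be of order $\sqrt T$ (Theorem~\ref{t:dependent}).
\end{itemize}

\subsection{Techniques and challenges}

\paragraph{What a total reveals.}
For Bernoulli rewards, the generating function of the total at the optimum is $\prod_k(1-p_k+p_kz)$. Its roots determine the $p_k$, but not which task each one belongs to. A few costly rounds identify the labels, after which nearly optimal rounds refine the values. The separation $s$ is, up to constants, the least singular value of the derivative of the map from the means to the law of the total.

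\paragraph{Adapting without losing a logarithm.}
The Bayesian regret is dominated by instances with $s\approx T^{-1/4}$. There the learner can barely tell whether factoring will help, and the usual confidence level $\log T$ would change the final power of $\log T$. We use a stopping rule whose threshold decreases to zero as the amount of exploration approaches $\sqrt T$.

\paragraph{Where the power $K-2$ comes from.}
Hardness is governed by a product of gaps. For example, three contributions spaced $T^{-1/8}$ apart are as hard as two spaced $T^{-1/4}$ apart. There are about $(\log T)^{K-2}$ ways to assign dyadic scales to $K-1$ gaps with product $T^{-1/4}$, and each carries prior mass of order $T^{-1/4}$.

\paragraph{Unknown shapes.}
For general laws, polynomials are replaced by entire functions with infinitely many zeros. We show that the linearized factorization problem is still injective, and then estimate the means without locating any zeros.

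\subsection{Related work}

The model and the worst-case lower bound are from \cite{BCCC}. A related censored model with task-level observations is studied in \cite{MFPSP}. With bandit feedback, the best earlier guarantees that we know for this problem are the bounds of order $\sqrt T$ inherited from linear bandits \cite{DHK,RT}. Our alternation of fixed exploration and greedy play follows \cite{RT}. Lumbreras and Tomamichel \cite{LT} obtain polylogarithmic regret on the sphere when the noise vanishes at the optimum. In our problem its variance there is bounded away from zero.

The closest ideas come from dynamic pricing. Broder and Rusmevichientong \cite{BR} showed that an uninformative price forces regret $\sqrt T$, while well-separated families allow $\log T$. Keskin and Zeevi \cite{KZ} obtain lower bounds by controlling Fisher information with regret inside the van Trees inequality, and we use their argument. For pricing with abundant offline data, Bu, Simchi-Levi and Xu \cite{BSX} prove the rate $\min\{\sqrt T,\delta^{-2}\log T\}$ up to logarithmic factors, where $\delta$ is the distance from the historical price to the optimal one. Our $\Psi_T$ has a similar form, but needs no offline data and is sharp up to constants. Our decreasing threshold is in the spirit of Lai \cite{Lai}.

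The sensitivity of a polynomial's root is classically a reciprocal product of gaps \cite{Wil}, and the parameters of a sum of many Bernoulli variables are known to be hard to estimate \cite{DKS}. Laws of pooled Bernoulli counts have also been used for best-arm identification \cite{Pool}. The operator in Appendix~\ref{s:general-proof} is a continuous analogue of Sylvester's resultant matrix, of the kind introduced by Gohberg and Heinig \cite{GH}.

\section{Algorithm and logarithmic regret rate under bandit feedback}\label{s:algorithm}

We describe the algorithm for general reward laws. An \emph{instance} is the tuple $\theta$ of survival functions $\theta_k(u)=\Pb[G_{t,k}>u]$, viewed in $\cH=L^2[0,1]^K$. Its means are $\mu_k=\int_0^1\theta_k$. Let $\Phi(x,\theta)\in L^2[0,K]$ be the survival function of the total under allocation $x$. For Bernoulli rewards we identify $\theta$ with $\mu$, and $\Phi(x,\mu)$ with the vector $(\Pb[Y>i])_{i=0}^{K-1}$. Both identifications preserve norms.

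A \emph{sweep} plays each vertex of $\Delta_K$ twice. At vertex $k$, only task $k$ can be completed. After $N$ sweeps, let $\tilde\theta_{N,k}$ be the empirical survival function of the $N$ first plays of vertex $k$, divided by $F_k(1)$. Then $\tilde\theta_N$ is an unbiased estimate of $\theta$. The second plays give an independent copy $\tilde\theta'_N$.

\begin{algorithm}[h]
\DontPrintSemicolon
\textbf{Input:} a compact class of instances $\cC\subset\cH$, and a rule for choosing $1\le N_1\le N_2\le\cdots$\;
\For{epoch $j=1,2,\dots$}{
Perform sweeps until $N_j$ have been performed since the start\;
Omitting the second term if $j=1$, choose a minimizer $\hat\theta_j$ over $\theta'\in\cC$ of
\[
N_j\|\theta'-\tilde\theta_{N_j}\|^2+4^{j-1}\|\Phi(x^{(j-1)},\theta')-\hat\Phi_{j-1}\|^2
\]
Play $x^{(j)}=x^\star(\hat\mu_j)$ for $4^j$ rounds, where $\hat\mu_j$ is the mean vector of $\hat\theta_j$\;
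Let $\hat\Phi_j$ be the empirical survival function of these $4^j$ totals\;
}
\caption{Allocation from totals}\label{alg}
\end{algorithm}

For Bernoulli rewards we take $\cC=M$. Let $\tilde s_N$ be the separation of the projection of $\tilde\theta'_N$ onto $M$, and set
\begin{equation}\label{e:rule}
N_j=\min\bigl\{N\in\{1,2,4,\dots,2^j\}:\ N\tilde s_N^2\ge A\log(2^j/N)\bigr\}.
\end{equation}
The value $2^j$ always qualifies, $N_j$ is nondecreasing in $j$, and the rule uses only the first $N_j$ sweeps.

\begin{theorem}\label{t:upper}
Suppose that the rewards are Bernoulli. There is a constant $A=A(K,F,\eta)$ such that Algorithm~\ref{alg} with rule \eqref{e:rule} satisfies, for all $\mu\in M$ and $T\ge2$,
\[
R_T\le C\,\Psi_T(s(\mu)).
\]
Moreover, $s(\mu)>0$ for Lebesgue-almost every $\mu\in M$.
\end{theorem}

\begin{proof}[Proof sketch]
Once two consecutive estimates are within $cs$ of $\mu$, the law of the total can be inverted with Lipschitz constant $C/s$. The mean squared error in epoch $j$ is then $O(s^{-2}4^{-j})$. Rule \eqref{e:rule} makes larger errors rare enough that the greedy rounds of epoch $j$ cost $O(\min\{2^j,s^{-2}\})$. These costs sum to $O(\Psi_T(s))$, which also bounds the cost of the sweeps. The full proof is in Appendix~\ref{s:upper-proof}.
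\end{proof}

\begin{remark}[The known hard instances]
For $K=2$ and $F_k(x)=\sqrt x$ we have $p_k=\mu_k^2/\|\mu\|$, so $s\asymp|\mu_1-\mu_2|$. The instances of \cite[Theorem~2]{BCCC} have $|\mu_1-\mu_2|=T^{-1/4}/3$. Theorem~\ref{t:upper} shows that their lower bound is confined to a strip of width $O(T^{-1/4})$ around the diagonal.
\end{remark}

Exact ties can be handled too, by imposing the ties that the sweeps cannot rule out, as in Hodges' superefficient estimator. For a partition $P$ of $[K]$, let $M_P$ be the compact set of $\mu\in M$ such that $p(\mu)$ is constant on each block. Set
\begin{equation}\label{e:schedule}
N_j=\lceil j\log(j+1)\rceil,\qquad r_j=(\log(j+1))^{-1/4}.
\end{equation}

\begin{theorem}\label{t:ties}
Suppose that the rewards are Bernoulli, and run Algorithm~\ref{alg} with schedule \eqref{e:schedule}. In epoch $j$ use the class $M_P$, where $P$ has the fewest blocks subject to $\operatorname{dist}(\tilde\theta_{N_j},M_P)\le r_j$. Use $M$ if no partition qualifies. Then, for every $\mu\in M$,
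\[
R_T=O(\log T\log\log T),
\]
with a constant that depends on $\mu$.
\end{theorem}

The proof is also in Appendix~\ref{s:upper-proof}.

\section{Matching lower bound and Bayesian regret rate}

In this section the rewards are Bernoulli, and we write $R_T(\mu)$ for the regret. The lower bounds allow the algorithm to be randomized and to know the horizon and the prior.

\begin{theorem}\label{t:lower}
Let $\beta\in(0,1]$ and $T\ge2$. Suppose that the ball $\mathsf B$ with center $\mu^\circ$ and radius $\beta(s(\mu^\circ)+T^{-1/4})$ lies in $M$. Every bandit-feedback algorithm satisfies
\[
\frac1{|\mathsf B|}\int_{\mathsf B}R_T(\mu)\,d\mu\ \ge\ c\beta^2\,\Psi_T(s(\mu^\circ)).
\]
\end{theorem}

Considering $s\le T^{-1/4}$ and $s>T^{-1/4}$ separately gives
\begin{equation}\label{e:psi}
\Psi_T(s)\asymp\bar s^{-2}\log(1+\bar s^4T),\qquad \bar s=s+T^{-1/4}.
\end{equation}
The separation is Lipschitz in $\mu$, so for a small constant $\beta$ we have $\Psi_T(s(\mu))\asymp\Psi_T(s(\mu^\circ))$ throughout $\mathsf B$. Hence Theorems~\ref{t:upper} and~\ref{t:lower} match at every separation and horizon.

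For $U\subset M$, let $\ell(U)$ be the largest number of coordinates of $p(\mu)$ that share one value, over all $\mu\in U$.

\begin{theorem}\label{t:bayes}
Let $U\subset M$ be a nonempty open subset of $\mathbb R^K$ with $\ell(U)=\ell(\overline U)=\ell$. Let $\Pi$ be a prior on $U$ whose density lies between two positive constants. As $T\to\infty$,
\[
\inf_{\text{algorithms}}\int R_T(\mu)\,\Pi(d\mu)=
\begin{cases}
\Theta(\log T)&\text{if }\ell=1,\\
\Theta\bigl(T^{1/4}(\log T)^{\ell-2}\bigr)&\text{if }\ell\ge2,
\end{cases}
\]
with constants that may depend on $\Pi$. The algorithm of Theorem~\ref{t:upper} attains this rate without knowing $\Pi$. In particular, if $F_1=\dots=F_K$ and $U$ is the interior of $M$, the rate is $\Theta(T^{1/4}(\log T)^{K-2})$.
\end{theorem}

\begin{proof}[Proof sketch for both theorems]
Lagrange interpolation gives a direction in which $x^\star(\mu)$ moves at constant speed, while the law of the total at a fixed optimal allocation moves at speed $O(s)$. Any further information about this direction must be paid for in regret. The van Trees inequality then gives Theorem~\ref{t:lower}.

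Next, the map $\mu\mapsto p(\mu)$ is bi-Lipschitz. For $\ell\ge2$, it follows that $\{s\le\e\}$ has prior mass of order $\e\log^{\ell-2}(1/\e)$. Integrating the two local bounds gives Theorem~\ref{t:bayes}. The full proofs are in Appendix~\ref{s:lower-proof}.
\end{proof}

\section{Reward laws of unknown shape}

Let $\nu_k$ be the law of $G_{t,k}$. At the optimal allocation, the contribution $B_{t,k}G_{t,k}$ has law and moment generating function
\[
\rho_k=(1-y_k)\delta_0+y_k\nu_k,\qquad \phi_k(z)=\int e^{zu}\rho_k(du),\quad z\in\mathbb C .
\]
We call the instance \emph{coprime} if the support of every $\nu_k$ contains $1$ and no two of the $\phi_k$ have a common zero. We call it \emph{strongly coprime} if, in addition, the following hold for some integer $m\ge1$:
\begin{itemize}[wide]
\item Each $\nu_k$ is the sum of an absolutely continuous measure and a measure on $\{0,1/m,\dots,1\}$ with positive mass at $1$.
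\item No two of the polynomials $\alpha_k(z)=\sum_{i=0}^m\rho_k(\{i/m\})z^i$ have a common zero.
\end{itemize}
For Bernoulli rewards, both notions reduce to $s(\mu)>0$. The conditions on zeros are generic in the following sense.

\begin{proposition}\label{p:generic}
Take any instance and replace each $\nu_k$ by $(1-\tau_k)\delta_0+\tau_k\nu_k$. For almost every $\tau\in(0,1]^K$ that keeps the mean in $M$, no two of the $\phi_k$ have a common zero. The same holds for the $\alpha_k$ when the laws have the form above.
\end{proposition}

\begin{theorem}\label{t:general}
Algorithm~\ref{alg} has the following guarantees.
\begin{enumerate}[label=(\alph*)]
\item Let $\cC$ be the class of all instances and $N_j=\lceil\kappa2^j\rceil$, where $\kappa\in(0,1]$. Then $R_T\le C\sqrt T/\kappa$ on every instance, and $\limsup_T R_T/\sqrt T\le C\kappa$ on every coprime instance. Consequently, the optimal Bayesian regret is $o(\sqrt T)$ for every prior concentrated on coprime instances.
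\item Let $\cC$ be any class that is compact in total variation, and use schedule \eqref{e:schedule}. Then $R_T=O(\log T\log\log T)$ on every strongly coprime instance in $\cC$, with an instance-dependent constant.
\end{enumerate}
\end{theorem}

Part (b) applies, for example, to rewards with unknown atoms at $0$ and $1$ and an unknown density in between, given a bound on its Lipschitz constant. Both results are proved in Appendix~\ref{s:general-proof}.

\section{Conclusions, limitations and future work}

With diminishing returns and independent Bernoulli rewards, task-level feedback gives a polynomial advantage only near instances whose optimal contributions tie. We determined the regret near these instances up to constants. For identical curves, they make the average regret from totals of order $T^{1/4}(\log T)^{K-2}$.

Our results are for fixed $K$, and we have not tracked how the constants grow with $K$ or as $\eta\to0$. The algorithm solves one nonconvex fitting problem per epoch, and we make no claim about running time. For purely continuous reward laws we prove only $o(\sqrt T)$. Determining the rate in terms of their smoothness remains open.

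\appendix

\section{Preliminary results}

We begin with the geometry of the optimal allocation. The interiority in (i) and the quadratic bound in (ii) are due to \cite[Appendix~C]{BCCC}; we include short proofs.

\begin{lemma}\label{l:geometry}
There is a constant $u_0>0$ such that, for all $\mu,\mu'\in M$ and $x\in\Delta_K$:
\begin{enumerate}[label=(\roman*)]
\item $x^\star(\mu)$ is unique and lies in $[2u_0,1]^K$, and $\Gamma_\mu(x)\ge c\|x-x^\star(\mu)\|^2$.
\item The maps $x^\star,y,p,s$ are Lipschitz on $M$, and $\Gamma_\mu(x^\star(\mu'))\le C\|\mu-\mu'\|^2$.
\item $|\mu_k/\mu_l-\mu'_k/\mu'_l|\le C\|x^\star(\mu)-x^\star(\mu')\|$ for all $k,l$.
\item With $d_k=\log(\mu'_k/\mu_k)$, we have $\langle p(\mu')-p(\mu),d\rangle\ge c\|d\|^2$. In particular, $p$ is bi-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Strict concavity gives uniqueness, and the infinite slopes make $x^\star$ interior. Hence the numbers $\mu_kF_k'(x_k^\star)$ are all equal. Some coordinate of $x^\star$ is at least $1/K$, so $F_k'(x_k^\star)\le\eta^{-1}\max_lF_l'(1/K)$ for every $k$. This gives $x_k^\star\ge2u_0$ for a constant $u_0$. Equality of the marginals also gives
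\[
\Gamma_\mu(x)=\sum_k\mu_k\bigl[F_k(x_k^\star)+F_k'(x_k^\star)(x_k-x_k^\star)-F_k(x_k)\bigr].
\]
The half of the segment from $x_k^\star$ to $x_k$ nearest $x_k^\star$ lies in $[u_0,1]$, where $-F_k''\ge c$. By Taylor's formula with integral remainder, each bracket is at least $c(x_k-x_k^\star)^2$.

(ii) By (i), and because $F$ is Lipschitz on $[u_0,1]^K$,
\begin{align*}
c\|x^\star(\mu)-x^\star(\mu')\|^2
&\le\Gamma_\mu(x^\star(\mu'))+\Gamma_{\mu'}(x^\star(\mu))\\
&=\langle\mu-\mu',y(\mu)-y(\mu')\rangle
\le C\|\mu-\mu'\|\,\|x^\star(\mu)-x^\star(\mu')\| .
\end{align*}
So $x^\star$ is Lipschitz, and the remaining claims follow.

(iii) We have $\mu_k/\mu_l=F_l'(x_l^\star)/F_k'(x_k^\star)$, which is a Lipschitz function of $x^\star\in[u_0,1]^K$.

(iv) Write $p=p(\mu)$ and $p'=p(\mu')$. Optimality of the two allocations gives $\sum_kp'_k\ge\sum_kp_ke^{d_k}$ and $\sum_kp_k\ge\sum_kp'_ke^{-d_k}$. Adding these, and using $p_k,p_k'\ge c$ and $|d_k|\le C$, we get
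\[
0\ge\sum_k\bigl[p_k(e^{d_k}-1)+p_k'(e^{-d_k}-1)\bigr]\ge\langle p-p',d\rangle+c\|d\|^2 .
\]
Since $\|d\|\asymp\|\mu'-\mu\|$, Cauchy--Schwarz gives $\|p'-p\|\ge c\|\mu'-\mu\|$.
\end{proof}

We next analyze the fitting step. We may suppose that an infinite i.i.d.\ sequence of sweep outcomes is drawn in advance. Define the errors
\[
\e_j=\|\hat\theta_j-\theta\|,\qquad D_j=\|\Phi(x^{(j-1)},\hat\theta_j)-\Phi(x^{(j-1)},\theta)\|
\]
and the normalized noise terms
\[
\xi_N=N\|\tilde\theta_N-\theta\|^2,\qquad
\xi'_N=N\|\tilde\theta'_N-\theta\|^2,\qquad
\zeta_j=4^{j-1}\|\hat\Phi_{j-1}-\Phi(x^{(j-1)},\theta)\|^2,
\]
with $D_1=\zeta_1=0$. Put $Z_{j,N}=4\xi_N+4\zeta_j+\xi'_N$.

\begin{lemma}\label{l:fit}
There is a constant $\lambda\in(0,1]$ such that $\E e^{3\lambda Z_{j,N}}\le C$ for all deterministic $j,N$. If the class used in epoch $j$ contains $\theta$, then
\[
N_j\e_j^2+4^{j-1}D_j^2\le4(\xi_{N_j}+\zeta_j).
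\]
\end{lemma}

\begin{proof}
Consider an average of $N$ independent centered Hilbert-space vectors of norm at most $b$. Its norm has mean at most $b/\sqrt N$. By McDiarmid's inequality, the norm exceeds $(b+u)/\sqrt N$ with probability at most $e^{-u^2/(2b^2)}$. This bounds an exponential moment of $\xi_N$, of $\xi_N'$ and, conditionally on $x^{(j-1)}$, of $\zeta_j$. H\"older's inequality gives the first claim.

The objective in Algorithm~\ref{alg} is the squared distance from $\bigl(\sqrt{N_j}\,\theta',\,2^{j-1}\Phi(x^{(j-1)},\theta')\bigr)$ to a data point. It equals $\xi_{N_j}+\zeta_j$ at $\theta$ and is no larger at $\hat\theta_j$. The triangle inequality gives the second claim.
\end{proof}

For $T\ge2$ let $n=\lceil\log_4T\rceil$. The first $n$ epochs cover the horizon, and $2^n\le2\sqrt T$. A sweep costs at most $2K^2$. By Lemma~\ref{l:geometry}(ii) and $\|\hat\mu_j-\mu\|\le\e_j$,
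\begin{equation}\label{e:decomposition}
R_T\le C\,\E N_n+C\sum_{j=1}^n4^j\,\E\|\hat\mu_j-\mu\|^2
\le C\,\E N_n+C\sum_{j=1}^n4^j\,\E\e_j^2 .
\end{equation}

The last lemma explains the separation. For Bernoulli rewards, let $J(x,\mu)$ be the derivative of $\Phi(x,\mu)$ in $\mu$ with $x$ held fixed, and let $J_\mu=J(x^\star(\mu),\mu)$.

\begin{lemma}\label{l:jacobian}
Let $\mu,\mu',\mu''\in M$. For $v\in\mathbb R^K$ put $w_k=y_k(\mu)v_k$ and
\[
Q_v(u)=\sum_kw_k\prod_{l\ne k}(u-p_l(\mu)).
\]
\begin{enumerate}[label=(\roman*)]
\item $\|J_\mu v\|\asymp\max_{[0,1]}|Q_v|\ge c\,s(\mu)\|v\|$.
\item There is a unit vector $v\perp y(\mu)$ with $\|J_\mu v\|\le Cs(\mu)$.
\item With $x=x^\star(\mu'')$,
\[
\|\Phi(x,\mu')-\Phi(x,\mu)-J_\mu(\mu'-\mu)\|\le C\bigl(\|\mu'-\mu\|+\|\mu''-\mu\|\bigr)\|\mu'-\mu\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By independence,
\[
1+(z-1)\sum_{i=0}^{K-1}\Pb[Y>i]\,z^i=\E z^Y=\prod_k\bigl(1+\mu_kF_k(x_k)(z-1)\bigr).
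\]
Differentiating gives $\sum_i(J_\mu v)_iz^i=\sum_kw_k\prod_{l\ne k}(1+p_l(z-1))$. The map $f\mapsto u^{K-1}f(1-1/u)$ is a fixed linear bijection of the polynomials of degree less than $K$, and it sends this polynomial to $Q_v$. This proves the equivalence of norms. Moreover, $Q_v(p_k)=w_k\prod_{l\ne k}(p_k-p_l)$, so $\max_{[0,1]}|Q_v|\ge s\|w\|_\infty\ge cs\|v\|$.

(ii) If $s>0$, take $w_k=s/\prod_{l\ne k}(p_k-p_l)$, so that $\|w\|_\infty=1$. Then $Q_v$ equals $s$ at $K$ distinct points, and is therefore constant. Its coefficient of $u^{K-1}$ is $\sum_kw_k=\langle y,v\rangle$, which must vanish. If $s=0$, let $w$ be $+1$ and $-1$ on two tied tasks and zero elsewhere. Then $Q_v=0$ and $\langle y,v\rangle=0$. In both cases $\|v\|\ge1$, and we normalize $v$.

(iii) The map $\Phi$ is a polynomial in $(F(x),\mu)$, and $\|F(x)-y(\mu)\|\le C\|\mu''-\mu\|$. Apply Taylor's formula.
\end{proof}

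\section{Logarithmic regret with Bernoulli rewards: missing details}\label{s:upper-proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
The set $\{s=0\}$ is the preimage of finitely many hyperplanes under the bi-Lipschitz map $p$, so it is null.

Fix $\mu$. Write $s=s(\mu)$ and $m_j=\min\{2^j,s^{-2}\}$, and let $L$ be a Lipschitz constant of the separation. By Lemma~\ref{l:jacobian}(i) and (iii), there is a constant $\gamma\in(0,1]$ such that, for $j\ge2$,
\begin{equation}\label{e:inverse}
\max\{\e_j,\e_{j-1}\}<\gamma s\quad\Longrightarrow\quad D_j\ge\gamma s\,\e_j .
\end{equation}
Set $A=4(\gamma^{-2}+L^2)/\lambda\ge1$. Below, $N$ ranges over powers of two. We use the elementary bound $\sum_{N\le2^j}Ne^{-cNs^2}\le Cm_j$.

\medskip\noindent\textbf{Step 1: large errors.}
Consider the event $\{N_j=N,\ \e_j\ge\gamma s\}$, and write $Z=Z_{j,N}$. Lemma~\ref{l:fit} gives $\gamma^2Ns^2\le N\e_j^2\le Z$. The stopping rule then gives
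\[
A\log(2^j/N)\le N\tilde s_N^2\le2Ns^2+2L^2\xi_N'\le2(\gamma^{-2}+L^2)Z .
\]
Thus $e^{-\lambda Z}$ is bounded both by $N^24^{-j}$ and by $e^{-\lambda\gamma^2Ns^2}$. It follows that, on this event,
\[
\e_j^2\le\frac ZN\le\frac{e^{\lambda Z}}{\lambda N}\le\frac{e^{3\lambda Z}}{\lambda}\,4^{-j}Ne^{-\lambda\gamma^2Ns^2}.
\]
Taking expectations and summing over $N\le2^j$, we obtain
\begin{equation}\label{e:large}
\E\bigl[\e_j^2\,\I\{\e_j\ge\gamma s\}\bigr]\le C4^{-j}m_j .
\end{equation}

\medskip\noindent\textbf{Step 2: small errors.}
We claim that $4^j\E\e_j^2\le Cm_j$. This is trivial for $j=1$ and is \eqref{e:large} for $s=0$. So let $j\ge2$ and $s>0$.

On $\{\e_j<\gamma s\le\e_{j-1}\}$, bound $\e_j$ by $\e_{j-1}$ and apply \eqref{e:large} to epoch $j-1$. It remains to treat the event in \eqref{e:inverse}. The number $N_j$ depends only on the second plays, so it is independent of $(\xi_N)_N$ and $\E\xi_{N_j}\le C$. Lemma~\ref{l:fit} then gives $\E D_j^2\le C4^{-j}$. Hence this event contributes at most
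\[
C\min\{s^2,\,s^{-2}4^{-j}\}\le C\min\{2^{-j},\,s^{-2}4^{-j}\}=C4^{-j}m_j
\]
to $\E\e_j^2$, which proves the claim. Since $m_j\le4\int_{2^{j-1}}^{2^j}(1+s^2u)^{-1}du$ and $2^n\le2\sqrt T$,
\[
\sum_{j\le n}4^j\E\e_j^2\le C\Psi_T(s).
\]

\medskip\noindent\textbf{Step 3: the number of sweeps.}
If $s^22^n\le1$, then $N_n\le2^n\le C\Psi_T(s)$. Otherwise let
\[
N^*=4As^{-2}\log(e+s^22^n)\le C\Psi_T(s).
\]
Suppose that $N_n>N\ge N^*$. The rule failed at $N$, and $N\ge s^{-2}$, so
\[
N\tilde s_N^2<A\log(2^n/N)\le A\log(s^22^n)\le Ns^2/4 .
\]
Hence $\tilde s_N<s/2$, which forces $\xi'_N\ge Ns^2/(4L^2)$. By Lemma~\ref{l:fit}, this has probability at most $Ce^{-cNs^2}$. Therefore
\[
\E N_n=1+\sum_NN\,\Pb[N_n>N]\le1+2N^*+Cs^{-2}\le C\Psi_T(s).
\]
Substituting Steps 2 and 3 into \eqref{e:decomposition} completes the proof.
\end{proof}

The next lemma serves for both Theorem~\ref{t:ties} and Theorem~\ref{t:general}(b). Say that a class $\cC\ni\theta$ is \emph{stable at $\theta$} if there is $\gamma>0$ such that
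\[
\|\Phi(x^\star(\mu''),\theta')-\Phi(x^\star(\mu''),\theta)\|\ge\gamma\|\theta'-\theta\|
\]
for all $\theta',\theta''\in\cC$ within distance $\gamma$ of $\theta$. Here $\mu''$ is the mean of $\theta''$.

\begin{lemma}\label{l:stable}
Let $\cC$ be stable at the true instance $\theta$, and use schedule \eqref{e:schedule}. Suppose that, for all large $j$, epoch $j$ uses the class $\cC$ whenever $\|\tilde\theta_{N_j}-\theta\|\le r_j$. Then $R_T=O(\log T\log\log T)$.
\end{lemma}

\begin{proof}
Let $E_j=\{Z_{j,N_j}\le N_jr_j^2\}$. By Lemma~\ref{l:fit},
\[
\Pb[E_j^c]\le Ce^{-3\lambda j\sqrt{\log(j+1)}}=o(4^{-j}).
\]
For large $j$, on $E_j$ the class is $\cC$, and Lemma~\ref{l:fit} gives $\e_j\le r_j\le\gamma$. On $E_j\cap E_{j-1}$, stability then gives
\[
\e_j^2\le\gamma^{-2}D_j^2\le\gamma^{-2}4^{1-j}Z_{j,N_j}.
\]
As $\e_j^2\le K$ always, $4^j\E\e_j^2=O(1)$. So \eqref{e:decomposition} gives $R_T=O(N_n+n)$.
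\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ties}]
Let $P^*$ be the partition of the tasks by the values of $p(\mu)$. Then $\mu\in M_P$ exactly when $P$ refines $P^*$. The other sets $M_P$ are compact, so they are at positive distance from $\mu$. Hence, for large $j$, the algorithm selects $P^*$ whenever $\|\tilde\theta_{N_j}-\mu\|\le r_j$. By Lemma~\ref{l:stable}, it suffices to show that $M_{P^*}$ is stable at $\mu$.

Let $\mu'\in M_{P^*}$, $v=\mu'-\mu$ and $d_k=\log(\mu_k'/\mu_k)$. The vector $p(\mu')-p(\mu)$ is constant on blocks and has norm at most $C\|d\|$. By Lemma~\ref{l:geometry}(iv), some block $S$ therefore satisfies $|\sum_{k\in S}d_k|\ge c\|d\|$. We have $w_k=y_kv_k=p_k(e^{d_k}-1)$, and $p_k$ is constant on $S$. So, for small $\|v\|$,
\[
\Bigl|\sum_{k\in S}w_k\Bigr|\ge c\|d\|-C\|d\|^2\ge c\|v\| .
\]
This sum is the residue of $Q_v(u)/\prod_l(u-p_l)=\sum_kw_k/(u-p_k)$ at the common value of $p$ on $S$. It is thus a linear functional of $Q_v$ that depends only on $\mu$ and $S$. By Lemma~\ref{l:jacobian}(i), $\|J_\mu v\|\ge c_\mu\|v\|$ for some $c_\mu>0$. Lemma~\ref{l:jacobian}(iii) now gives stability.
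\end{proof}

\section{Lower bound and Bayesian rate: proofs of Theorems~\ref{t:lower} and~\ref{t:bayes}}\label{s:lower-proof}

We use the following form of the van Trees inequality \cite{GL}. Let $h$ have density $r^{-1}\cos^2(\pi h/(2r))$ on $[-r,r]$. Let an observation take finitely many values, with probabilities that are positive and smooth in $h$, and let $I(h)$ be its Fisher information. Then every estimator satisfies
\begin{equation}\label{e:vantrees}
\E(\hat h-h)^2\ge\frac1{\pi^2r^{-2}+\E I(h)} .
\end{equation}

The next lemma allows dependent rewards, for use in Appendix~\ref{s:dependent}. Let $M'\subset M$ be compact and convex. Consider a family of reward laws on $\{0,1\}^K$, indexed by their means $\mu\in M'$, whose point masses are polynomials in $\mu$ that are positive on $M'$. Define $J(x,\mu)$ and $J_\mu$ as before. Constants may now depend on the family.

\begin{lemma}\label{l:lower}
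Suppose that the ball of radius $2r$ around $\mu^\circ$ lies in $M'$. Let $v\perp y(\mu^\circ)$ be a unit vector, and let $\omega\ge r+\|J_{\mu^\circ}v\|$. The average regret of any algorithm over this ball is at least $c\,\omega^{-2}\log(1+r^2\omega^2T)$.
\end{lemma}

\begin{proof}
By conditioning on its random seed, we may assume that the algorithm is deterministic. Fix $b$ within distance $r$ of $\mu^\circ$. Let $\mu^h=b+hv$, with $h$ distributed as in \eqref{e:vantrees}, and put $\bar R=\E R_T(\mu^h)$.

\medskip\noindent\textbf{Step 1: a good allocation estimates $h$.}
The unit vector $v$ is orthogonal to a vector in $[c,1]^K$. So it has coordinates $v_k\ge c$ and $v_l\le-c$, and the derivative of $\mu_k^h/\mu_l^h$ in $h$ is at least $c$. By Lemma~\ref{l:geometry}(iii),
\[
\|x^\star(\mu^h)-x^\star(\mu^{h'})\|\ge c|h-h'| .
\]
Let $\hat h_t$ minimize $\|X_t-x^\star(\mu^{h'})\|$ over $h'\in[-r,r]$. The triangle inequality and Lemma~\ref{l:geometry}(i) give $\Gamma_{\mu^h}(X_t)\ge c(\hat h_t-h)^2$.

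\medskip\noindent\textbf{Step 2: information costs regret.}
Let $I(x,h)$ be the Fisher information in one total at allocation $x$. We claim that
\[
I(x,h)\le C\bigl(\omega^2+\Gamma_{\mu^h}(x)\bigr).
\]
Suppose first that $\|x-x^\star(\mu^h)\|\le u_0$. Then $x\in[u_0,1]^K$, so all tasks are completed with probability at least $c$. Each value in $\{0,\dots,K\}$ therefore has probability at least $c$, and $I(x,h)\le C\|J(x,\mu^h)v\|^2$. The map $J$ is Lipschitz on $[u_0,1]^K\times M'$, so
\[
\|J(x,\mu^h)v\|\le\|J_{\mu^\circ}v\|+Cr+C\|x-x^\star(\mu^h)\| .
\]
The claim follows from Lemma~\ref{l:geometry}(i).

Suppose instead that $\|x-x^\star(\mu^h)\|>u_0$. Then $\Gamma_{\mu^h}(x)\ge c$. By data processing, $I(x,h)$ is at most the Fisher information of $G_t$, which is at most $C$. This proves the claim.

\medskip\noindent\textbf{Step 3: conclusion.}
The support of $(Y_1,\dots,Y_t)$ does not depend on $h$. By the chain rule and Step 2, its Fisher information averaged over $h$ is at most $C(\omega^2t+\bar R)$. Applying \eqref{e:vantrees} to each $\hat h_t$ gives
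\begin{align*}
\bar R\ge c\sum_{t=0}^{T-1}\frac1{r^{-2}+\bar R+\omega^2t}
&\ge\frac c{\omega^2}\log\Bigl(1+\frac{r^2\omega^2T}{1+r^2\bar R}\Bigr)\\
&\ge\frac c{\omega^2}\bigl(\log(1+r^2\omega^2T)-r^2\bar R\bigr).
\end{align*}
Since $r\le\omega$, rearranging gives the claimed bound for $\bar R$.

Finally, draw $b$ uniformly from the ball of radius $r$ around $\mu^\circ$. The density of $b+hv$ is at most $2^K$ times the uniform density on the ball of radius $2r$. Regret is nonnegative, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $\bar s=s(\mu^\circ)+T^{-1/4}$. Apply Lemma~\ref{l:lower} with $M'=M$, the vector $v$ of Lemma~\ref{l:jacobian}(ii), $r=\beta\bar s/2$, and $\omega=C\bar s$ for a large enough $C$. By concavity of the logarithm, the resulting bound is at least $c\beta^2\bar s^{-2}\log(1+\bar s^4T)$. Conclude with \eqref{e:psi}.
\end{proof}

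\begin{proof}[Proof of Theorem~\ref{t:bayes}]
Constants may depend on $\Pi$, so we can integrate against Lebesgue measure on $U$. If $\ell=1$, then $s\ge c$ on $\overline U$. The result follows from Theorem~\ref{t:upper} and from Theorem~\ref{t:lower} with a fixed $\mu^\circ\in U$ and a small fixed $\beta$. From now on, let $\ell\ge2$.

\medskip\noindent\textbf{Step 1: the volume of nearly tied instances.}
The tail formula for a sum of exponential variables gives, for $0<\e\le1$,
\begin{equation}\label{e:volume}
\Bigl|\Bigl\{u\in[0,1]^{\ell-1}:\prod_iu_i\le\e\Bigr\}\Bigr|=\e\sum_{i=0}^{\ell-2}\frac{\log^i(1/\e)}{i!}.
\end{equation}
By compactness, there is $a\in(0,1]$ such that, on $\overline U$, each $p_k$ is within $a$ of at most $\ell-1$ other coordinates. So $s(\mu)\le\e$ implies $\prod_{l\in S}|p_k-p_l|\le a^{-K}\e$ for some $k$ and some $S\subset[K]\setminus\{k\}$ of size $\ell-1$. We take a union bound over $(k,S)$, use the differences $p_l-p_k$ as coordinates, and recall that $p$ is bi-Lipschitz. By \eqref{e:volume},
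\[
V(\e):=|\{\mu\in U:s(\mu)\le\e\}|\le C\e\log^{\ell-2}(e+1/\e)\qquad\text{for all }\e>0 .
\]

For the converse, relabel the tasks so that $p_1=\dots=p_\ell$ at some $\mu^\circ\in U$. Let $U'$ be an open ball around $\mu^\circ$ whose closure lies in $U$. By invariance of domain, $p(U')$ contains a neighborhood of $p(\mu^\circ)$. Since $s\le\prod_{l=2}^\ell|p_1-p_l|$, a rescaling of \eqref{e:volume} gives, for small $\e$,
\begin{equation}\label{e:volume-lower}
|\{\mu\in U':s(\mu)\le\e\}|\ge c\,\e\log^{\ell-2}(1/\e).
\end{equation}

\medskip\noindent\textbf{Step 2: upper bound.}
Let $r=T^{-1/4}$. The function $\Psi_T$ is decreasing, so Theorem~\ref{t:upper} gives
\begin{align*}
\int_UR_T\,d\mu
&\le C\sqrt T\,V(r)+C\sum_{i\ge0}\Psi_T(2^ir)\,V(2^{i+1}r)\\
&\le CT^{1/4}(\log T)^{\ell-2}\Bigl(1+\sum_{i\ge0}2^{-i}\log(1+4^i)\Bigr).
\end{align*}
The series converges.

\medskip\noindent\textbf{Step 3: lower bound.}
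Let $W=\{\mu\in U':s(\mu)\le r\}$, and take a maximal $4r$-separated subset of $W$. The open balls of Theorem~\ref{t:lower} with $\beta=1$ around these points have radii in $[r,2r]$. They are disjoint, and they lie in $U$ for large $T$. By maximality, their total volume is at least $4^{-K}|W|$. The average regret on each is at least $c\Psi_T(r)\ge c\sqrt T$. By \eqref{e:volume-lower},
\[
\int_UR_T\,d\mu\ge c\sqrt T\,|W|\ge cT^{1/4}(\log T)^{\ell-2}.
\]
Finally, if the curves are identical, all contributions tie at $\mu=(1/2,\dots,1/2)$ by symmetry. So $\ell=K$ for the interior of $M$.
\end{proof}

\section{Unknown shapes: proofs of Proposition~\ref{p:generic} and Theorem~\ref{t:general}}\label{s:general-proof}

\begin{proof}[Proof of Proposition~\ref{p:generic}]
After the replacement, $\rho_k=(1-q_k)\delta_0+q_k\nu_k$, where $q_k=p_k(\tau_1\mu_1,\dots,\tau_K\mu_K)/\mu_k$. Thus $\phi_k=1+q_kf_k$ for an entire function $f_k$ that does not depend on $\tau$. Fix $l\ne k$ and $q_l$. The function $\phi_l$ has countably many zeros, and each is a zero of $\phi_k$ for at most one value of $q_k$. By Fubini's theorem, the vectors $q$ that give a common zero form a null set. The map $\tau\mapsto q$ is bi-Lipschitz by Lemma~\ref{l:geometry}(iv), so the corresponding $\tau$ form a null set too. The polynomials $\alpha_k$ are nonzero and have the same form $1+q_kf_k$, so the same argument applies to them.
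\end{proof}

Fix an instance $\theta$. For another instance $\theta'$, let $h=\theta'-\theta$, with each $h_k$ extended by zero outside $[0,1)$. Changing the reward laws one at a time gives
\begin{equation}\label{e:telescope}
\Phi(x,\theta')-\Phi(x,\theta)=\sum_kF_k(x_k)\,h_k*\pi_k' .
\end{equation}
Here $\pi_k'$ is the law of $\sum_{l\ne k}B_lG_l$ at allocation $x$, where $G_l$ follows $\theta'_l$ for $l<k$ and $\theta_l$ for $l>k$. In particular $\Phi(x,\cdot)$ is continuous, so the minimum in Algorithm~\ref{alg} is attained.

Let $\pi_k$ be the convolution of the $\rho_l$ over $l\ne k$. Define the bounded operator
\[
J\colon\cH\to L^2[0,K],\qquad Jh=\sum_ky_k\,h_k*\pi_k .
\]
We use three classical theorems; see \cite{Lev} for the first two and \cite[Theorem~4.3.3]{Hor} for the third.
\begin{itemize}[wide]
\item \emph{Lindel\"of.} If a quotient of two entire functions of exponential type is entire, then it has exponential type.
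\item \emph{Paley--Wiener.} An entire function of exponential type that is square integrable on a vertical line equals $\int f(u)e^{zu}du$ for some compactly supported $f\in L^2(\mathbb R)$.
\item \emph{Titchmarsh.} For two nonzero compactly supported complex measures on $\mathbb R$, the convex hull of the support of their convolution is the sum of the convex hulls of their supports.
\end{itemize}

\begin{lemma}\label{l:resultant}
If $\theta$ is coprime, then $J$ is injective. If $\theta$ is strongly coprime, then there is $c_\theta>0$ such that $\|Jh\|\ge c_\theta\|h\|$ for all $h\in\cH$.
\end{lemma}

\begin{proof}
Suppose that $Jh=0$, and let $H_k(z)=\int h_k(u)e^{zu}du$. Then
\[
\sum_ky_kH_k\prod_{l\ne k}\phi_l=0 .
\]
No zero of $\phi_k$ is a zero of another $\phi_l$. So $H_k/\phi_k$ is entire, and hence of exponential type.

The measure $\rho_k$ has mass at least $1-y_k>0$ at $0$. For large $b$, it follows that $|\phi_k|\ge(1-y_k)/2$ on the line $\operatorname{Re}z=-b$. By Plancherel's theorem, $H_k/\phi_k$ is square integrable on this line. Hence $h_k=f*\rho_k$ for a compactly supported $f\in L^2(\mathbb R)$.

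The support of $\rho_k$ has convex hull $[0,1]$. If $f\ne0$, its support has positive diameter, so the support of $h_k$ has diameter greater than $1$. This is impossible. Thus $h_k=0$ for every $k$.

Now let $\theta$ be strongly coprime. Write $J=J_0+J_1$, using the atomic and absolutely continuous parts of the $\pi_k$ respectively. The operator $J_1$ is compact: approximating its kernels in $L^1$ by bounded functions approximates it in norm by Hilbert--Schmidt operators.

For $u\in[0,1/m)$ put $h_{k,u}(z)=\sum_{i=0}^{m-1}h_k(u+i/m)z^i$. Then
\[
\sum_{i=0}^{Km-1}(J_0h)(u+i/m)\,z^i=\sum_ky_k\,h_{k,u}(z)\prod_{l\ne k}\alpha_l(z).
\]
If the right side vanishes, then $\alpha_k$ divides $h_{k,u}$. Since $\alpha_k$ has degree $m$, this forces $h_{k,u}=0$. So $J_0$ acts at every $u$ by the same invertible $Km\times Km$ matrix, and it is bounded below.

Suppose that unit vectors $h^i$ satisfy $Jh^i\to0$. Along a subsequence $J_1h^i$ converges, so $J_0h^i$ converges, and therefore $h^i$ converges. The limit is a unit vector in the kernel of $J$, a contradiction.
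\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:general}]
(a) The class of all instances is compact in $\cH$ by Helly's selection theorem. As $N_j$ is deterministic, Lemma~\ref{l:fit} gives
\begin{equation}\label{e:moments}
\E\e_j^2\le\frac C{\kappa2^j},\qquad\E\e_j^4\le\frac C{\kappa^24^j},\qquad\E D_j^2\le\frac C{4^j}.
\end{equation}
With \eqref{e:decomposition}, the first bound gives $R_T\le C\sqrt T/\kappa$.

Let $\theta$ be coprime. Fix $\sigma>0$ and a task $i$. Let $\mathbf 1_i\in\cH$ equal $1$ in coordinate $i$ and $0$ elsewhere. Since $J$ is injective, $J^*$ has dense range. So there is a polynomial $\psi$ with $\|J^*\psi-\mathbf 1_i\|\le\sigma$. For $h=\hat\theta_j-\theta$ and $j\ge2$,
\[
|\hat\mu_{j,i}-\mu_i|=|\langle\mathbf 1_i,h\rangle|\le\sigma\e_j+|\langle\psi,Jh\rangle| .
\]
By \eqref{e:telescope} with $x=x^{(j-1)}$,
\[
|\langle\psi,Jh\rangle|\le\|\psi\|D_j+\sum_k\|h_k\|\sup_{u\in[0,1]}\Bigl|\int\psi(u+w)\,\bigl(F_k(x_k)\pi_k'-y_k\pi_k\bigr)(dw)\Bigr| .
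\]
The $1$-Wasserstein distance between laws on $\mathbb R$ is the $L^1$ distance between their survival functions, and it is subadditive under convolution. So the distance between $\pi_k'$ and $\pi_k$ is at most $C(\|F(x)-y\|+\e_j)$. Also, $\|F(x)-y\|\le C\e_{j-1}$. The polynomial $\psi$ is bounded and Lipschitz on $[0,K]$, so each supremum is at most $C_\psi(\e_j+\e_{j-1})$. Combining the $K$ tasks,
\[
\|\hat\mu_j-\mu\|\le\sqrt K\,\sigma\e_j+C_{\sigma,\theta}\bigl(D_j+\e_j^2+\e_{j-1}^2\bigr).
\]
By \eqref{e:moments},
\[
4^j\,\E\|\hat\mu_j-\mu\|^2\le C\sigma^22^j/\kappa+C_{\sigma,\theta}/\kappa^2 .
\]
Now \eqref{e:decomposition} gives $\limsup_TR_T/\sqrt T\le C\kappa+C\sigma^2/\kappa$, and we let $\sigma\to0$.

Consider a prior concentrated on coprime instances. For fixed $\kappa$, the ratio $R_T/\sqrt T$ is uniformly bounded. By the reverse Fatou lemma, the optimal Bayesian regret divided by $\sqrt T$ has limit superior at most $C\kappa$. This holds for every $\kappa\in(0,1]$, so the limit is zero.

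(b) The identity from $\cC$ with total variation to $\cC$ with the norm of $\cH$ is a continuous bijection on a compact space. So the two topologies agree on $\cC$. Let $\theta',\theta''\to\theta$ in $\cC$, and let $x=x^\star(\mu'')$. Then $F_k(x_k)\pi_k'\to y_k\pi_k$ in total variation. By \eqref{e:telescope} and Young's inequality,
\[
\|\Phi(x,\theta')-\Phi(x,\theta)-J(\theta'-\theta)\|=o(\|\theta'-\theta\|).
\]
Lemma~\ref{l:resultant} shows that $\cC$ is stable at $\theta$, and Lemma~\ref{l:stable} completes the proof.
\end{proof}

\section{What if the rewards are dependent?}\label{s:dependent}

Fix $\mu^\circ$ in the interior of $M$, and let $\chi=\mu_1^\circ\mu_2^\circ$. For $\mu$ near $\mu^\circ$, let the rewards be Bernoulli with means $\mu$ and with $\Pb[G_{t,1}=G_{t,2}=1]=\chi$. The other rewards are independent of this pair and of each other. The covariance of the pair is $\chi-\mu_1\mu_2$, which tends to zero as $\mu\to\mu^\circ$.

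\begin{theorem}\label{t:dependent}
For every sufficiently small closed ball $M'$ around $\mu^\circ$, the optimal Bayesian regret for this family under the uniform prior on $M'$ is $\Theta(\sqrt T)$.
\end{theorem}

\begin{proof}
The point masses of the family are polynomials in $\mu$. They are positive on $M'$ when the ball is small, so Lemma~\ref{l:lower} applies.

Fix $\mu\in M'$, and let $y=y(\mu)$. At the fixed allocation $x^\star(\mu)$, the variable $B_1G_1+B_2G_2$ has mean $y_1\mu_1+y_2\mu_2$ and equals $2$ with probability $y_1y_2\chi$. These two numbers determine its law. Neither changes when the means move in the unit direction $v\propto(y_2,-y_1,0,\dots,0)$. Hence $v\perp y$ and $J_\mu v=0$.

Take $\omega=r=T^{-1/4}$ in Lemma~\ref{l:lower}. The average regret is at least $c\sqrt T$ on every ball of radius $2r$ in $M'$. For large $T$, disjoint balls of this kind fill a constant fraction of $M'$. This proves the lower bound.

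For the upper bound, take $N_j=2^j$ and let $\hat\mu_j$ be the projection of the sweep estimate onto $M$. The sweeps do not rely on independence across tasks, so $\E\|\hat\mu_j-\mu\|^2\le C2^{-j}$. Then \eqref{e:decomposition} gives $R_T\le C\sqrt T$.
\end{proof}

\end{document}
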